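\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}

\title{Most convex functions on $\ell_2$ are strongly convex on a dense
family of compact convex sets, and their Moreau envelopes on no segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
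Planiden and Wang proved that the strongly convex functions are meagre among
the proper lower semicontinuous convex functions on $\R^n$, in the metric
defined by Moreau envelopes. We study how far this can be localized. On
$\R^n$, a generic convex function is strongly convex on no segment. We show
that on $\ell_2$ the opposite holds: a generic convex function is strongly
convex on each member of a Hausdorff-dense family of compact convex sets,
none of which lies in a closed hyperplane. Its Moreau envelope is
nevertheless strongly convex on no segment. The last result is sharp: for
every modulus $o(t^2)$, the envelope has that modulus of convexity, at small
scales, on a dense family of compact convex sets.
\end{abstract}

%%%%%
\section{Introduction}\label{sec:intro}
%%%%%

Strong convexity is the standard hypothesis under which first-order methods
converge linearly, so one would like to know how common it is. Planiden and
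Wang \cite{PW} studied this on $\R^n$, measuring the distance between two
convex functions by the distance between their Moreau envelopes. They found
that a generic convex function has a strong minimizer, while the strongly
convex functions form a dense set of the first category. They proposed
extending their results to Hilbert spaces.

A constrained problem involves only the restriction of the objective to the
feasible set. A natural strengthening of their theorem would therefore say
that a generic convex function is strongly convex on no convex set with more
than one point, or equivalently, on no segment. Our main result is that this
fails in infinite dimension. Writing $e_1f$ for the Moreau envelope of $f$,
we prove the following.
\begin{itemize}
\item On $\R^n$, fix any modulus of convexity. For a generic $f$, neither
$f$ nor $e_1f$ has that modulus on any segment (Theorem~\ref{t:finite}).
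\item On every separable Hilbert space, the envelope of a generic $f$ is
strongly convex on no segment (Theorem~\ref{t:envelope}).
\item On $\ell_2$, no modulus $o(t^2)$ can be excluded. For a generic $f$,
the envelope has each such modulus, at small scales, on a dense family of
compact convex sets (Corollary~\ref{c:sharp}).
\item On $\ell_2$, for a generic $f$, every compact convex set is a
Hausdorff limit of compact convex sets with dense affine hull on which $f$
itself is strongly convex (Theorem~\ref{t:main}). The constant of strong
convexity depends on $f$ and on the set.
\end{itemize}
In particular, the functions that are strongly convex on no segment are
generic on $\R^n$ and meagre on $\ell_2$. Also, a function is strongly convex
exactly when its envelope is \cite{PW}, but on $\ell_2$ the analogous
equivalence for segments fails generically.

The obstacle to the main theorem is that curvature is destroyed by small
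uniform perturbations. Slopes are not, and we store curvature in the form of
slopes. A function that increases with the distance from a subspace is curved
along lines that pass by the subspace, because the distance is. By
concentration of measure, a perturbation of such a function is again nearly
a function of that distance along a suitable random line. The Banach--Mazur
game turns this approximate statement into an exact one.

Section~\ref{sec:prelim} collects definitions and known facts.
Section~\ref{sec:metric} describes the metric space and proves the averaging
lemma. The four results above are proved, in order, in
Section~\ref{sec:main}. Section~\ref{sec:conc} states a remaining question.

We now relate this work to earlier results. In finite dimension, most convex
bodies are smooth and strictly convex \cite{Klee}, are not $C^2$
\cite{Gruber}, and have zero curvature almost everywhere \cite{Zam}; see
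\cite{KN} for functions. The part of Theorem~\ref{t:finite} about $f$ uses
only the polyhedral approximation familiar from that literature, and is
included for contrast. The part about $e_1f$ uses a point set that blocks
segments, in the spirit of dense forests \cite{SW}. In infinite dimension,
generic well-posedness is due to Beer and Lucchetti \cite{BL}. Second-order
expansions were studied by Borwein and Noll \cite{BN}, and a recent preprint
of Z.~Wang \cite{ZW} obtains them, in the G\^ateaux sense, at a dense set of
points of $\ell_2$. Those results concern single points and give no positive
lower bound on curvature. Our use of concentration comes from Milman's proof
of Dvoretzky's theorem \cite{Milman}. That method controls a section up to a
uniform error, which says nothing about its convexity at smaller scales. To
our knowledge, the last three results listed above are new.

%%%%%
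\section{Preliminaries}\label{sec:prelim}
%%%%%

\subsection{Notation}

Throughout, $H$ is a separable real Hilbert space, so $H=\R^n$ or $H=\ell_2$.
The closed ball of radius $R$ about the origin is $\B_R$, and
$\|f\|_R:=\sup_{\B_R}|f|$. We put $q:=\frac12\|\cdot\|^2$. The set of proper
lower semicontinuous convex functions on $H$ is $\Gamma_0(H)$. Those that
are bounded on bounded sets, and hence Lipschitz on bounded sets, form
$\Gamma_b(H)$. A \emph{segment} is a set $[x,y]$ with $x\ne y$.

The standard basis of $\ell_2$ is $(u_i)$, and $\pi_k$ is the projection
onto the span of $u_1,\dots,u_k$, which we identify with $\R^k$. The space
of nonempty compact convex subsets of $\ell_2$, with the Hausdorff metric,
is $\cK$. Note that $\pi_kC\to C$ for each $C\in\cK$.

On parameter spaces $\R^k$ the Euclidean norm is written $|\cdot|$, and
$I^k:=[-1,1]^k$. A \emph{box} is a set $\prod_{i\le k}[-r_i,r_i]$ with
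$0<r_i\le1$. For an affine map $A$ on $\R^k$, let
$\|A\|:=\max_{s\in I^k}\|As\|$. Then $A$ is $\|A\|$-Lipschitz.

\subsection{Baire category}

A set is \emph{meagre} if it is a countable union of nowhere dense sets, and
\emph{generic} if its complement is meagre. A property holds for a generic
$f$, or for most $f$, if it holds on a generic set.

\begin{fact}[Banach--Mazur {\cite[Theorem 8.33]{Kechris}}]\label{f:game}
Two players choose nonempty open sets
$\cU_1\supseteq\cV_1\supseteq\cU_2\supseteq\cV_2\supseteq\cdots$ in a
topological space, Player~I choosing the $\cU_n$ and Player~II the $\cV_n$.
If Player~II has a strategy ensuring $\bigcap_n\cV_n\subseteq S$, then $S$
is generic.
\end{fact}

\subsection{Convex analysis}

\begin{df}
Let $C\subseteq\dom f$ be nonempty and convex, and let $\sigma>0$. The
\emph{defect} $D_\sigma(f,C)$ is the supremum of
$$f(\lambda x+(1-\lambda)y)-\lambda f(x)-(1-\lambda)f(y)
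+\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$$
over $x,y\in C$ and $\lambda\in[0,1]$. We call $f$ \emph{$\sigma$-strongly
convex on $C$} if $D_\sigma(f,C)=0$, and \emph{strongly convex on $C$} if
this holds for some $\sigma>0$.
\end{df}

The defect is nonnegative and increases with $\sigma$ and $C$. Replacing $f$
by $g$ changes it by at most $2\sup_C|f-g|$.

\begin{df}
Put $\Delta f(x,y):=\frac12f(x)+\frac12f(y)-f(\frac{x+y}2)$. A
\emph{modulus} is a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$.
We call $f$ \emph{$\phi$-convex} on a convex set $C\subseteq\dom f$ if, for
some $t_0>0$,
$$\Delta f(x,y)\ge\phi(\|x-y\|)
\quad\text{whenever }x,y\in C\text{ and }0<\|x-y\|\le t_0.$$
We call $f\in\Gamma_b(H)$ \emph{uniformly convex on bounded sets} if, for
each $m\in\N$,
\begin{equation}\label{e:uc}
\inf\{\Delta f(x,y):x,y\in\B_m,\ \|x-y\|\ge1/m\}>0.
\end{equation}
\end{df}

The \emph{Moreau envelope} of $f\in\Gamma_0(H)$ is
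$e_1f(x):=\inf_z\{f(z)+q(z-x)\}$, and $f^*$ is the Fenchel conjugate.

\begin{fact}[{\cite{Moreau}, \cite[Chapters 12 and 18]{BC}}]\label{f:moreau}
The map $e_1$ is a bijection from $\Gamma_0(H)$ onto the set of continuous
convex $g:H\to\R$ for which $q-g$ is convex. One has $(e_1f)^*=f^*+q$. The
gradient $\nabla e_1f$ exists and is $1$-Lipschitz, and $\nabla e_1f(x)=v$
if and only if $v\in\partial f(x-v)$.
\end{fact}

\begin{fact}[{\cite[Theorem 18.15]{BC}}]\label{f:dual}
A function $f\in\Gamma_0(H)$ is $\sigma$-strongly convex on its domain if
and only if $f^*$ is finite and differentiable with $(1/\sigma)$-Lipschitz
gradient.
\end{fact}

By these two facts, the envelope of a strongly convex function is strongly
convex.

\subsection{Concentration}

We need the Poincar\'e inequality on a product of spheres.

\begin{fact}[{\cite[Chapters 3 and 5]{Ledoux}}]\label{f:poincare}
Let $\theta_1,\dots,\theta_l$ be independent and uniformly distributed on
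the unit spheres of Euclidean spaces of dimension at least $N\ge2$. If $F$
is $L_j$-Lipschitz in its $j$th argument, then $F(\theta_1,\dots,\theta_l)$
has variance at most $\sum_jL_j^2/(N-1)$.
\end{fact}

%%%%%
\section{The metric space and random affine maps}\label{sec:metric}
%%%%%

We use the Attouch--Wets metric \cite{AW}, in the form adopted in \cite{PW}:
$$d(f,g):=\sum_{i=1}^\infty\frac1{2^i}\,
\frac{\|e_1f-e_1g\|_i}{1+\|e_1f-e_1g\|_i},\qquad f,g\in\Gamma_0(H).$$
It is complete, because the set of envelopes described in
Fact~\ref{f:moreau} is closed under uniform convergence on bounded sets.
Call $f:H\to\R$ \emph{regular} if it is strongly convex and has a Lipschitz
gradient. The next lemma is essentially known, and we prove it for
completeness.

\begin{lem}\label{l:space}
The regular functions are dense in $(\Gamma_0(H),d)$. The set $\Gamma_b(H)$
is a dense $G_\delta$, and on it $d$ induces the topology of uniform
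convergence on bounded sets.
\end{lem}

\begin{proof}
Let $f\in\Gamma_0(H)$ and $0<t<1$. By Fact~\ref{f:moreau},
$g_t:=(1-t)e_1f+\frac t2q$ equals $e_1f_t$ for some $f_t\in\Gamma_0(H)$, and
$d(f_t,f)\to0$ as $t\to0$. The function $g_t$ is strongly convex with
$(1-\frac t2)$-Lipschitz gradient. By Fact~\ref{f:dual}, $f_t^*=g_t^*-q$ is
regular, and hence so is $f_t$.

For $h\in\Gamma_0(H)$, writing $e_1h=(h^*+q)^*$ and exchanging suprema gives
\begin{equation}\label{e:invert}
h(x)=\sup_z\{e_1h(z)-q(z-x)\},
\end{equation}
and the expression in braces is concave in $z$. Fix $f\in\Gamma_b(H)$ and
$R>0$. If $x\in\B_R$ and $\|z-x\|=T\ge1$, then testing the infimum that
defines $e_1f(z)$ at $x+(z-x)/T$ gives
$e_1f(z)-q(z-x)\le\|f\|_{R+1}+\frac12-T$. Since $f$ also has a continuous
affine minorant, we can fix $T$ so that, for all such $x$ and $z$,
$$e_1f(z)-q(z-x)<e_1f(x)-2,\qquad f(z)+q(z-x)>f(x)+2.$$
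Suppose that $\|e_1h-e_1f\|_{R+T}\le1$. By the first inequality and
concavity, the supremum in \eqref{e:invert} may be restricted to
$\|z-x\|\le T$, both for $h$ and for $f$. Hence
$\|h-f\|_R\le\|e_1h-e_1f\|_{R+T}$. In the same way, the second inequality
gives $\|e_1h-e_1f\|_R\le\|h-f\|_{R+T}$ whenever the right side is at most
$1$. So the two topologies agree on $\Gamma_b(H)$. Moreover, $\Gamma_b(H)$
is the intersection over $R\in\N$ of the interiors of
$\{h:\|h\|_R<\infty\}$, and it contains the regular functions.
\end{proof}

Thus a set is generic in $\Gamma_0(H)$ exactly when its intersection with
$\Gamma_b(H)$ is generic in $\Gamma_b(H)$. The second lemma says that, along
a random affine map, $f$ depends almost only on the lengths of the random
components.

\begin{lem}\label{l:average}
Let $f\in\Gamma_b(\ell_2)$, $k,p\in\N$ and $R,\delta>0$. There is $N\ge p$
with the following property. Let $A:\R^k\to\ell_2$ and
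$\alpha_j:\R^k\to\R^p$ be affine, where $j$ runs over a finite or countable
set, and suppose that $\|A\|+\sum_j\|\alpha_j\|\le R$. Let
$F_j\subseteq\ell_2$ be subspaces with $N\le\dim F_j<\infty$. Let
$U_j:\R^p\to F_j$ be independent uniformly distributed linear isometries,
and put $A_U:=A+\sum_jU_j\alpha_j$. Then, with probability at least
$1-\delta$,
$$\Big|f(A_Us)-\E f\Big(As+\sum_j|\alpha_j(s)|\theta_j\Big)\Big|\le\delta
\quad\text{for all }s\in I^k,$$
where the $\theta_j$ are independent and uniform on the unit spheres of the
$F_j$.
\end{lem}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $f$ on $\B_R$. For fixed $s$, the
families $(U_j\alpha_j(s))_j$ and $(|\alpha_j(s)|\theta_j)_j$ have the same
law. So the expectation above is $\E f(A_Us)$. By Fact~\ref{f:poincare}, and
bounded convergence if there are infinitely many $j$, the variance of
$f(A_Us)$ is at most $L^2R^2/(N-1)$.

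Let $S$ be a finite $\delta/(4LR)$-net of $I^k$. By Chebyshev's inequality,
the error exceeds $\delta/2$ somewhere on $S$ with probability at most
$4(\#S)L^2R^2/(\delta^2(N-1))$, which is at most $\delta$ for large $N$.
Both $f\circ A_U$ and its expectation are $LR$-Lipschitz on $I^k$, and the
claim follows.
\end{proof}

%%%%%
\section{Baire category results}\label{sec:main}
%%%%%

\subsection{On $\R^n$, any fixed modulus fails generically on all segments}

\begin{thm}\label{t:finite}
Let $\phi$ be a modulus. For a generic $f\in\Gamma_0(\R^n)$, neither $f$ nor
$e_1f$ is $\phi$-convex on any segment.
\end{thm}

\begin{proof}
Fix $m\in\N$ and $i\le n$. Let $\mathcal S$ be the family of segments in
$\B_m$ along which the $i$th coordinate varies by at least $1/m$. Let $Z$ be
the set of $g\in\Gamma_b(\R^n)$ such that $\Delta g(x,y)\ge\phi(\|x-y\|)$
for all distinct $x,y$ in some member of $\mathcal S$. A function in
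$\Gamma_b(\R^n)$ that is $\phi$-convex on a segment belongs to $Z$ for some
$m$ and $i$.

Call $p$ \emph{blocking} if, for some $l>0$, each member of $\mathcal S$
contains a segment of length $l$ on which $p$ is affine. In that case
$\|g-p\|_m<\phi(l)/2$ implies $g\notin Z$. It therefore suffices to show
that $\{p:p\text{ is blocking}\}$ and $\{p:e_1p\text{ is blocking}\}$ are
dense in $\Gamma_b(\R^n)$. A maximum of $N$ affine functions is blocking
with $l=1/(mN)$, so the first set is dense.

For the second, let $f$ be $\kappa$-strongly convex with $K$-Lipschitz
gradient. Choose $c\in(0,\frac1{1+K})$ with
$Kc^2\le\kappa(\frac1{1+K}-c)^2$. For small $r>0$, place in each hyperplane
$\{x_i=jr\}$, $j\in\mathbb Z$, a copy of $r\mathbb Z^{n-1}$ with an
independent uniform shift. Call the union $X$. Its points are at least $r$
apart, and each point of $\R^n$ is within $\sqrt n\,r$ of $X$.

A fixed member of $\mathcal S$ meets at least $1/(mr)-1$ of the hyperplanes.
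Independently, each meeting point is within $cr/4$ of the lattice in its
hyperplane with a positive probability depending only on $c$ and $n$. So the
segment stays farther than $cr/4$ from $X$ with probability exponentially
small in $1/r$. The family $\mathcal S$ has a $cr/4$-net, in the Hausdorff
metric, with $O(r^{-2n})$ members. Hence, for small $r$, we can fix $X$ so
that every member of $\mathcal S$ passes within $cr/2$ of $X$.

For $x\in X$, let $y_x:=(\Id+\nabla f)^{-1}x$ and let $a_x$ be the affine
function tangent to $f$ at $y_x$. Put $p:=\sup_{x\in X}a_x$. The map
$(\Id+\nabla f)^{-1}$ is nonexpansive and onto, so $0\le f-p\le nKr^2/2$.
The points $y_x$ are at least $r/(1+K)$ apart. By the choice of $c$, it
follows that $p=a_x$ on $y_x+\B_{cr}$. By Fact~\ref{f:moreau},
$\nabla e_1p=\nabla f(y_x)$ on $x+\B_{cr}$. Thus $e_1p$ is blocking with
$l=cr/2$, and $p\to f$ as $r\to0$.
\end{proof}

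\subsection{Most Moreau envelopes are strongly convex on no segment}

Polyhedral functions are not dense in $\Gamma_0(\ell_2)$. For envelopes it
is enough to flatten one direction at a time, because the Lipschitz bound on
the gradient takes care of nearby directions.

\begin{thm}\label{t:envelope}
For a generic $f\in\Gamma_0(H)$, the envelope $e_1f$ is strongly convex on
no segment. In particular, the strongly convex functions are meagre in
$\Gamma_0(H)$.
\end{thm}

\begin{proof}
Let $w$ belong to a countable dense set of unit vectors, let $m\in\N$, and
let $a$ and $r>0$ be rational. Define $Z=Z(w,m,a,r)$ as the set of $f$ for
which $g=e_1f$ is $(1/m)$-strongly convex on some segment
$[x,y]\subseteq\B_m$ whose direction $h:=(y-x)/\|y-x\|$ and endpoints satisfy
$$\|h-w\|\le\frac1{2m},\qquad\langle\nabla g(x),w\rangle\le a-r,\qquad
\langle\nabla g(y),w\rangle\ge a+r.$$
Since $\nabla g$ is $1$-Lipschitz, strong convexity and the first inequality
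already give $\langle\nabla g(y)-\nabla g(x),w\rangle\ge\|y-x\|/(2m)>0$. So
these countably many sets cover all $f$ whose envelope is strongly convex on
a segment. We show that each $Z$ is nowhere dense.

Let $f_0$ be regular, so that $g_0:=e_1f_0$ is $\kappa$-strongly convex for
some $\kappa>0$. For $t>0$ put
$f_t(z):=\min_{|\lambda|\le t}\{f_0(z-\lambda w)+a\lambda\}$. Then
$f_t\to f_0$ in $\Gamma_b(H)$ as $t\to0$, and
$$g_t(z):=e_1f_t(z)=\min_{|\lambda|\le t}\{g_0(z-\lambda w)+a\lambda\}.$$
The quantity $\langle\nabla g_0(z-\lambda w),w\rangle$ is $1$-Lipschitz in
$z$ and decreases in $\lambda$ at rate at least $\kappa$. So it equals $a$
for exactly one $\lambda=\mu(z)$, and $\mu$ is $(1/\kappa)$-Lipschitz. The
minimum above is attained at the point $\lambda$ of $[-t,t]$ nearest to
$\mu(z)$, and $\nabla g_t(z)=\nabla g_0(z-\lambda w)$ for this $\lambda$.
Therefore $\langle\nabla g_t(z),w\rangle$ is less than, equal to, or greater
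than $a$ according as $\mu(z)<-t$, $|\mu(z)|\le t$, or $\mu(z)>t$.

Fix $0<\eta<\min\{1,r,\kappa t/(2m)\}$, and let $g=e_1f$ satisfy
$\|g-g_t\|_{m+1}<(\eta/3)^2$. Taylor's inequality with step $\eta/3$ gives
$\|\nabla g-\nabla g_t\|\le\eta$ on $\B_m$. Suppose that $f\in Z$, with
segment $[x,y]$. Then $\mu(x)<-t$ and $\mu(y)>t$. So the segment contains
points $x',y'$, in this order, with $\mu(x')=-t$ and $\mu(y')=t$. Their
distance $l$ is at least $2\kappa t$. The vector
$v:=\nabla g_t(y')-\nabla g_t(x')$ is orthogonal to $w$, and $\|v\|\le l$.
Hence
$$\frac lm\le\langle\nabla g(y')-\nabla g(x'),h\rangle
\le\langle v,h-w\rangle+2\eta\le\frac l{2m}+2\eta.$$
This gives $\eta\ge\kappa t/(2m)$, a contradiction. So each $f_t$ has a
neighbourhood disjoint from $Z$. By Lemma~\ref{l:space}, $Z$ is nowhere
dense.
\end{proof}

\subsection{On $\ell_2$, no subquadratic modulus can be excluded}

The next theorem applies to every function that is uniformly convex on
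bounded sets, however poor its modulus.

\begin{thm}\label{t:almost}
Let $g\in\Gamma_b(\ell_2)$ be uniformly convex on bounded sets, and let
$\phi$ be a modulus with $\phi(t)/t^2\to0$ as $t\to0$. For every affine
$A_0:\R^k\to\ell_2$ and $\varepsilon>0$, there is an affine $A$ with
$\|A-A_0\|\le\varepsilon$ such that $g$ is $\phi$-convex on $A(I^k)$.
\end{thm}

\begin{proof}
Put $R:=\|A_0\|+\varepsilon$, $\eta_j:=2^{-j}\varepsilon/\sqrt{k+1}$ and
$\alpha_j(s):=\eta_j(1,s)\in\R^{k+1}$ for $j\ge1$. Then
$\sum_j\|\alpha_j\|=\varepsilon$ and $|\alpha_j(s)|=\eta_j\rho(s)$, where
$\rho(s):=\sqrt{1+|s|^2}$. Choose $c_j>0$ such that $\Delta g(x,y)\ge c_j$
whenever $x,y\in\B_R$ and $\|x-y\|\ge2\eta_j$. Set
$$b_j:=\frac{c_j}{16R^2(k+1)^{3/2}}.$$
Choose $t_j\downarrow0$ with $\phi(t)\le b_jt^2$ for $t\le t_j$, and put
$\delta_j:=\min\{4^{-j},b_jt_{j+1}^2/2\}$. Let $N_j$ be given by
Lemma~\ref{l:average} for $g,k,k+1,R,\delta_j$. We may assume that $N_j$
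increases.

Take mutually orthogonal subspaces $F_j$ of dimension $N_j$, and take
$U_j,\theta_j$ as in the lemma. Let $A_j:=A_0+\sum_{i\le j}U_i\alpha_i$ and
$A:=\lim A_j$. With the expectation over the $\theta_i$ only, define
$$\zeta_j:=\sum_{i\ge j}\eta_i\theta_i,\qquad
\Phi_j(s,r):=\E g(A_{j-1}s+r\zeta_j),\qquad\Psi_j(s):=\Phi_j(s,\rho(s)).$$
Apply the lemma conditionally on $U_1,\dots,U_{j-1}$. It gives
$|g\circ A-\Psi_j|\le\delta_j$ on $I^k$ with probability at least
$1-\delta_j$. Since $\sum\delta_j<1$, we can fix the $U_i$ so that this
holds for all $j$.

The vector $\zeta_j$ is symmetric and $\|\zeta_j\|\ge\eta_j$, so
$\Phi_j(s,1)-\Phi_j(s,0)\ge c_j$ for $s\in I^k$. As $\Phi_j$ is jointly
convex, it increases in $r\ge1$ at rate at least $c_j$. Joint convexity then
gives $\Delta\Psi_j\ge c_j\Delta\rho$ on $I^k\times I^k$. The Hessian of
$\rho$ is at least $(k+1)^{-3/2}\Id$ on $I^k$. Hence, for $s,s'\in I^k$ and
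$t:=\|As-As'\|\le R|s-s'|$,
$$\Delta\Psi_j(s,s')\ge\frac{c_j|s-s'|^2}{8(k+1)^{3/2}}\ge2b_jt^2.$$
If $0<t\le t_1$, choose $j$ with $t_{j+1}\le t\le t_j$. Then
$\Delta g(As,As')\ge2b_jt^2-2\delta_j\ge b_jt^2\ge\phi(t)$.
\end{proof}

\begin{cor}\label{c:sharp}
A generic $f\in\Gamma_0(\ell_2)$ has the following property. For every
modulus $\phi$ with $\phi(t)=o(t^2)$ as $t\to0$, the sets on which $e_1f$ is
$\phi$-convex are dense in $\cK$.
\end{cor}

\begin{proof}
For each $m$, the set of $f$ whose envelope satisfies \eqref{e:uc} is open
and contains the regular functions. So $e_1f$ is generically uniformly
convex on bounded sets. Given $C\in\cK$ with $C\subseteq\B_R$, apply
Theorem~\ref{t:almost} to $A_0s:=Rs$ on $\R^k$. The set $A(R^{-1}\pi_kC)$ is
within $\varepsilon$ of $\pi_kC$, and $\pi_kC\to C$.
\end{proof}

\subsection{Most convex functions on $\ell_2$ are strongly convex on a dense
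family of compact convex sets}

In the proof of Theorem~\ref{t:almost}, the curvature $b_j$ obtained at step
$j$ tends to zero with the displacement $\eta_j$. The next proposition
avoids this loss. After an arbitrarily small change of the function, an
arbitrarily small displacement recovers almost all of the curvature, and it
does so for an open set of functions. It also adds one dimension.

\begin{prop}\label{p:key}
Let $Q=\prod_{i\le k}[-r_i,r_i]$ be a box, let $\cA$ be a bounded set of
affine maps $\R^k\to\ell_2$, and let $g$ be a regular function with
$$\inf_{A\in\cA}D_\sigma(g\circ A,Q)=0.$$
Let $\cU$ be a neighbourhood of $g$ in $\Gamma_b(\ell_2)$, and let
$w\in\ell_2$, $0<\sigma'<\sigma$ and $0<\varepsilon\le1$. For $A\in\cA$
write $\bar A(s,s_{k+1}):=As+s_{k+1}w$. Then there are $A\in\cA$,
$r\in(0,\varepsilon]$ and a nonempty open set $\cV\subseteq\cU$ such that,
with $\bar Q:=Q\times[-r,r]$,
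$$\inf\{D_{\sigma'}(f\circ A',\bar Q):A'\text{ affine},\
\|A'-\bar A\|\le\varepsilon\}=0\quad\text{for every }f\in\cV.$$
\end{prop}

\begin{proof}
\emph{Step 1: constants.} Everything in this step is chosen before $A$. Let
$n:=k+1$. Choose $R\ge1+\sup_{A\in\cA}\|\bar A\|$ and $\gamma>0$ such that
$\cU$ contains every $f\in\Gamma_b(\ell_2)$ with $\|f-g\|_R<2\gamma$. Let
$L>0$ be a Lipschitz constant of $g$ on $\B_R$, and let $K$ be a common
Lipschitz constant of the gradients $\nabla(g\circ\bar A)$, $A\in\cA$. Fix
$\sigma'<\sigma_1<\sigma_2<\sigma$, and put
$$\Lambda:=\frac\gamma{nR},\qquad
W:=\sqrt{\frac{2(nK+2)}{\sigma_2-\sigma_1}}.$$
Choose $M$ so large that
$$\sigma_1M^2\ge1\quad\text{and}\quad
\sigma_0:=\sigma_1(1+W^2/M^2)^{-3/2}>\sigma'.$$

For $m\in\N$, let $b:=M/m$ and $\chi(u):=\sigma_1b\sqrt{b^2+u^2}$. Since
$\chi''(u)=\sigma_1(1+u^2/b^2)^{-3/2}$,
\begin{equation}\label{e:chi}
\chi(0)\ge\frac1{m^2},\qquad
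0\le\chi(u)-\chi(0)\le\frac{\sigma_1}2u^2,\qquad
\chi''(u)\ge\sigma_0\ \text{ if }|u|\le\frac Wm.
\end{equation}
Define grids $T_i:=\{lr_i/m:l\in\mathbb Z,\ |l|\le m\}$ for $i\le k$, and
$T_n:=\{0\}$. Let $T:=\prod_{i\le n}T_i$ and
$J:=\{(i,\tau):i\le n,\ \tau\in T_i\}$. For $j=(i,\tau)\in J$ and
$s\in\R^n$, put
$$\alpha_j(s):=\frac{\sigma_1b}\Lambda\,(b,\ s_i-\tau)\in\R^2,\qquad
\rho_j(s):=|\alpha_j(s)|=\frac{\chi(s_i-\tau)}\Lambda.$$
For $s\in I^n$, the vector $\rho(s)\in\R^J$ satisfies
$$|\rho(s)|^2\le n(2m+1)\frac{\sigma_1^2b^2(b^2+4)}{\Lambda^2}=O(1/m).$$
We can therefore fix $m$ so that
\begin{equation}\label{e:m}
\max_{s\in I^n}|\rho(s)|\le\min\Big\{\varepsilon,\frac\gamma{2L}\Big\}
\quad\text{and}\quad\frac{nK+1}{m^2}\le\frac\gamma2.
\end{equation}

\emph{Step 2: the choice of $A$ and $r$.} Let $\lambda:=1-\sigma_2/\sigma$,
and choose $A\in\cA$ with $D_\sigma(g\circ A,Q)\le\lambda/(2m^2)$. Put
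$G:=g\circ\bar A$. For $t\in T$, let $a_t$ be the affine function on
$\ell_2$ tangent to $g$ at $\bar At$. For $s\in Q\times\{0\}$,
\begin{align*}
\lambda a_t(\bar As)+(1-\lambda)G(t)&\le G(\lambda s+(1-\lambda)t)\\
&\le\lambda G(s)+(1-\lambda)G(t)-\frac{\lambda\sigma_2}2|s-t|^2
+\frac\lambda{2m^2}.
\end{align*}
Cancel and divide by $\lambda$. By continuity and compactness, there is
$0<r\le\min\{\varepsilon,1/m\}$ such that
\begin{equation}\label{e:tangent}
a_t(\bar As)\le G(s)-\frac{\sigma_2}2|s-t|^2+\frac1{m^2}
\quad\text{for all }s\in\bar Q,\ t\in T.
\end{equation}

\emph{Step 3: the open set.} Choose mutually orthogonal closed
infinite-dimensional subspaces $E_j$, $j\in J$, all orthogonal to the range
of $\bar A$ and to the vectors $\nabla g(\bar At)$, $t\in T$. Let $P_j$ be
the orthogonal projection onto $E_j$. Define
$$h(x):=\max_{t\in T}\Big\{a_t(x)
+\sum_{i=1}^n\big(\Lambda\|P_{(i,t_i)}x\|-\chi(0)\big)\Big\},\qquad
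\tilde g:=\max\{g-\gamma,\,h\}.$$
Then $\tilde g\in\Gamma_b(\ell_2)$. On $\B_R$ we have
$h\le g+n\Lambda R=g+\gamma$, so $\|\tilde g-g\|_R\le\gamma$. Put
$$\beta:=\frac{1-\sigma'/\sigma_0}{2m^2},\qquad
\cV:=\{f\in\Gamma_b(\ell_2):\|f-\tilde g\|_R<\beta\}.$$
By \eqref{e:m}, $\beta\le\gamma$, so $\cV\subseteq\cU$. Fix $f\in\cV$ for
the rest of the proof.

\emph{Step 4: a slope estimate for $f$.} Fix $s\in\bar Q$, and let
$$c_t:=a_t(\bar As)+\sum_{i=1}^n\big(\chi(s_i-t_i)-\chi(0)\big),\qquad
c:=\max_{t\in T}c_t.$$
Some $t\in T$ has $|s-t|^2\le n/m^2$, so $c\ge G(s)-nK/m^2$. By
\eqref{e:chi}, \eqref{e:tangent} and the definition of $W$,
\begin{equation}\label{e:far}
c_t\le G(s)-\frac{nK+1}{m^2}\le c-\frac1{m^2}
\quad\text{if }|s-t|>\frac Wm.
\end{equation}
Fix $i\le n$, and let $J_i:=\{(i,\tau)\in J:|s_i-\tau|\le W/m\}$. Obtain
$\rho'$ from $\rho(s)$ by subtracting $1/(\Lambda m^2)$ from each coordinate
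in $J_i$. By \eqref{e:chi}, $0\le\rho'_j\le\rho_j(s)$ for all $j$. For
arbitrary unit vectors $\theta_j\in E_j$, consider the points
$$x:=\bar As+\sum_j\rho_j(s)\theta_j,\qquad
x':=\bar As+\sum_j\rho'_j\theta_j.$$
Both lie in $\B_R$, by \eqref{e:m}.

At $x$, the term of $h$ indexed by $t$ equals $c_t$, so $h(x)=c$. On passing
to $x'$, the terms with $(i,t_i)\in J_i$ drop by exactly $m^{-2}$, and by
\eqref{e:far} these include a maximal term. The other terms are unchanged
and at most $c-m^{-2}$. Hence $h(x')=c-m^{-2}$. At both points,
\eqref{e:m} gives $g-\gamma\le G(s)-\gamma/2\le c-m^{-2}$, so $\tilde g=h$
there. It follows that
\begin{equation}\label{e:slope}
f(x)-f(x')\ge\frac1{m^2}-2\beta=\frac{\sigma'}{\sigma_0m^2}.
\end{equation}

\emph{Step 5: slope gives curvature.} Let $F_j\subseteq E_j$ be any nonzero
finite-dimensional subspaces, and let the $\theta_j$ be independent and
uniform on their unit spheres. For $s\in\R^n$ and $\xi\in\R^J$, define
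$$\Phi(s,\xi):=\E f\Big(\bar As+\sum_j\xi_j\theta_j\Big),\qquad
\Psi(s):=\Phi(s,\rho(s)).$$
We claim that $\Psi$ is $\sigma'$-strongly convex on $\bar Q$.

The function $\Phi$ is finite, convex, and even in each $\xi_j$. Fix
$s\in\bar Q$ and a subgradient $(p,\mu)$ of $\Phi$ at $(s,\rho(s))$. Since
$\rho_j(s)>0$, evenness gives $\mu_j\ge0$. For each $i$, the subgradient
inequality and the expectation of \eqref{e:slope} give
$$\frac1{\Lambda m^2}\sum_{j\in J_i}\mu_j
\ge\Phi(s,\rho(s))-\Phi(s,\rho')\ge\frac{\sigma'}{\sigma_0m^2}.$$
The smooth function
$$\psi_s(z):=\Psi(s)+\langle p,z-s\rangle
+\sum_j\mu_j\big(\rho_j(z)-\rho_j(s)\big)$$
satisfies $\psi_s\le\Psi$, with equality at $s$. Its Hessian at $s$ is
diagonal, and by \eqref{e:chi} the $i$th entry is
$$\frac1\Lambda\sum_{\tau\in T_i}\mu_{(i,\tau)}\chi''(s_i-\tau)
\ge\frac{\sigma_0}\Lambda\sum_{j\in J_i}\mu_j\ge\sigma'.$$

Let $\sigma''<\sigma'$, and suppose that the continuous function
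$\Psi-\frac{\sigma''}2|\cdot|^2$ is not convex on $\bar Q$. Then, after
subtraction of an affine function, its maximum over some segment in $\bar Q$
is attained at a point $s$ that is not an endpoint. The same is then true
with $\psi_s$ in place of $\Psi$. This is impossible, since
$\psi_s-\frac{\sigma''}2|\cdot|^2$ has a positive definite Hessian at $s$.
Letting $\sigma''\uparrow\sigma'$ proves the claim.

\emph{Step 6: removing the expectation.} Let $\delta>0$. Step~5 holds
whatever the dimensions of the $F_j$, so we may take them as large as
Lemma~\ref{l:average} requires for $f$ and $\delta$. The lemma gives an
affine map $A'=\bar A+\sum_jU_j\alpha_j$ with $|f\circ A'-\Psi|\le\delta$ on
$I^n$, provided $\delta<1$. Hence
$D_{\sigma'}(f\circ A',\bar Q)\le2\delta$. By orthogonality and \eqref{e:m},
$\|A'-\bar A\|=\max_{I^n}|\rho|\le\varepsilon$.
\end{proof}

Iterating the proposition gives the main theorem.

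\begin{thm}\label{t:main}
A generic $f\in\Gamma_0(\ell_2)$ has the following property. Every $C\in\cK$
is a Hausdorff limit of sets $C'\in\cK$ such that the affine hull of $C'$ is
dense in $\ell_2$ and $f$ is strongly convex on $C'$.
\end{thm}

\begin{proof}
Let $I^\infty:=\{s\in\ell_2:|s_i|\le1\text{ for all }i\}$. Fix $k,R\in\N$
and a rational $\varepsilon\in(0,1)$. Let $S(k,R,\varepsilon)$ be the set of
$f\in\Gamma_b(\ell_2)$ for which there are a continuous affine map
$B:\ell_2\to\ell_2$ and a set $Q=\prod_{i\ge1}[-r_i,r_i]$ such that
\begin{itemize}
\item[a)] $r_i=1$ for $i\le k$, and $0<r_i\le2^{-i}$ for $i>k$;
\item[b)] $\|Bs-Rs\|\le\varepsilon$ for all $s\in I^\infty$;
\item[c)] $f\circ B$ is strongly convex on $Q$.
\end{itemize}
We use Fact~\ref{f:game} in $\Gamma_b(\ell_2)$ to show that this set is
generic.

\emph{The strategy.} Number the rounds $n=k+1,k+2,\dots$, and put
$\varepsilon_n:=2^{-n}\varepsilon$. Start with $Q_k:=I^k$, the map
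$B_ks:=Rs$ on $\R^k$, and $\cA_k:=\{B_k\}$. When Player~I plays $\cU_n$,
Player~II picks a regular $g_n\in\cU_n$. In the first round she also fixes
$\sigma>0$ such that $g_{k+1}\circ B_k$ is $2\sigma$-strongly convex, and
sets $\sigma_n:=(1+2^{k-n})\sigma$ for $n\ge k$.

In round $n$ she applies Proposition~\ref{p:key} to $Q_{n-1}$, $\cA_{n-1}$,
$g_n$ and $\cU_n$, with $w=Ru_n$, constants $\sigma_n<\sigma_{n-1}$ and
tolerance $\varepsilon_n$. Call the resulting map $\bar A$, box $\bar Q$ and
open set $B_n$, $Q_n$ and $\cV_n$. She plays $\cV_n$, and lets $\cA_n$ be
the set of affine maps $A$ with $\|A-B_n\|\le\varepsilon_n$. Then
\begin{equation}\label{e:invariant}
\inf_{A\in\cA_n}D_{\sigma_n}(f\circ A,Q_n)=0
\quad\text{for all }f\in\cV_n.
\end{equation}
The hypothesis of the proposition holds in the first round by the choice of
$\sigma$. It holds in later rounds by \eqref{e:invariant}, because
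$g_{n+1}\in\cU_{n+1}\subseteq\cV_n$.

\emph{The strategy wins.} The boxes $Q_n$ determine a compact set $Q$ as in
a), and $\bigcup_nQ_n$ is dense in $Q$. Extend $B_n$ to $\ell_2$ by
$\hat B_ns:=B_n(\pi_ns)+R(s-\pi_ns)$. Then $\hat B_k=R\Id$, and
$\|\hat B_{n+1}s-\hat B_ns\|\le\varepsilon_n$ on $I^\infty$. So $\hat B_n$
converges uniformly on $I^\infty$, which contains the unit ball, to a
continuous affine map $B$ satisfying b).

Let $f\in\bigcap_n\cV_n$. By \eqref{e:invariant} there are $A_n\in\cA_n$
with $D_\sigma(f\circ A_n,Q_n)\le1/n$. For fixed $p$ we have
$Q_p\subseteq Q_n$ when $n\ge p$, and $A_n\to B$ uniformly on $Q_p$. Hence
$D_\sigma(f\circ B,Q_p)=0$ for every $p\ge k$, and c) follows by continuity.
Thus $S(k,R,\varepsilon)$ is generic.

\emph{Density.} Let $f$ lie in all of these countably many sets. Let
$C\in\cK$, and let $\varepsilon\in(0,1)$ be rational. Choose $R$ and $k$ so
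that $C\subseteq\B_R$ and $\pi_kC$ is within $\varepsilon$ of $C$, and take
$B$ and $Q$ as above. By b), the linear part of $B$ is within
$\varepsilon<R$ of $R\Id$ in operator norm. So $B$ is an affine
homeomorphism of $\ell_2$, and by c), $f$ is strongly convex on $B(Q)$. For
$0<\lambda<1$, put
$$C':=B\big((1-\lambda)R^{-1}\pi_kC+\lambda Q\big)\subseteq B(Q).$$
This set is compact and convex. Its affine hull is dense because that of $Q$
is. For small $\lambda$, it is within $3\varepsilon$ of $C$.
\end{proof}

\begin{rem}
\emph{The sets $C'$ are not Gauss null. Each contains the image of $Q$ under
an affine homeomorphism of $\ell_2$. By Chebyshev's inequality, $Q$ has
measure at least $2/3$ for the centred Gaussian measure with independent
coordinates of variances $4^{-i}r_i^2$.}

\emph{On the other hand, a generic $f$ is strongly convex on no ball.
Suppose that $f\in\Gamma_b(\ell_2)$ is strongly convex on $y+\B_r$, and let
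$v\in\partial f(y)$. Proximal mappings are nonexpansive, so on $y+v+\B_r$
the function $e_1f$ agrees with the envelope of the restriction of $f$ to
$y+\B_r$. It is therefore strongly convex there, which
Theorem~\ref{t:envelope} excludes generically.}
\end{rem}

\begin{cor}
The set of $f\in\Gamma_0(H)$ that are strongly convex on no segment is
generic if $H=\R^n$. It is dense but meagre if $H=\ell_2$.
\end{cor}

\begin{proof}
For $\R^n$, apply Theorem~\ref{t:finite} with $\phi(t)=t^3$. For $\ell_2$,
the set is meagre by Theorem~\ref{t:main}. To see that it is dense, let $f$
be regular and $\lambda>0$. Then
$0\le f-\lambda^{-1}e_1(\lambda f)\le\frac\lambda2\|\nabla f\|^2$. By
Theorem~\ref{t:envelope}, $\lambda f$ is a $d$-limit of functions $h$ for
which $e_1h$ is strongly convex on no segment. Taking $\lambda$ small and
then $h$ close to $\lambda f$, the functions $\lambda^{-1}e_1h$ approximate
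$f$ uniformly on bounded sets. Lemma~\ref{l:space} completes the proof.
\end{proof}

%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%

The meagreness of strongly convex functions extends from $\R^n$ to $\ell_2$,
but its local form does not. For Moreau envelopes on $\ell_2$, strong
convexity can be excluded generically on all segments, and no modulus
$o(t^2)$ can. For the functions themselves, even strong convexity is
generically present on a dense family of compact convex sets with dense
affine hull.

Our construction gives no lower bound on the widths $r_i$ of these sets. We
do not know whether a generic convex function on $\ell_2$ is strongly convex
on a ball of some closed infinite-dimensional affine subspace.

\end{document}
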